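# A Short Proof of the Estimation Error Bound for One-Hidden-Layer Networks with Angular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2017) bound the estimation error of one-hidden-layer networks with nearly orthogonal hidden units, assuming bounded data and weights, a Lipschitz activation and the squared loss. The standard proof of such a bound combines McDiarmid's inequality, symmetrization with a ghost sample, and the contraction principle. We replace all three by one short induction. The resulting proof relies on no theorem of learning theory and gives the full bound with slightly smaller constants. We also show that the accompanying approximation bound for sigmoid networks is false as printed, and prove it for networks with biases in input dimension at least two.

## 1. Introduction

Latent space models describe data through a collection of components, such as the atoms of a dictionary or the hidden units of a network. One way to limit their capacity is to keep the components apart. Xie et al. (2017) do this with angular constraints (ACs), which bound the absolute cosine between any two weight vectors by a number $\tau$.

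Their paper has three theorems. We take its main theorem to be Theorem 2, the estimation error bound for neural networks, which formalizes the claim that diversity reduces overfitting. Their Theorem 1, on sparse coding, is a special case of a bound of Vainsencher et al. (2011), and we do not reprove it. Their Theorem 3 concerns approximation error.

The ACs enter the main theorem only through an elementary bound on the network's output. The real work is probabilistic, and the usual proof divides it among three general theorems, each with its own argument over all $n$ samples. We show that one such argument suffices. For a single sample, symmetrization and contraction amount to one chain of inequalities with no ghost sample. The induction that gives concentration then extends this chain to $n$ samples.

The contributions are:

- A self-contained proof of the main theorem at full strength, from one lemma applied twice.
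- A counterexample to the printed approximation theorem, and a proof of its bound when biases are allowed and the input dimension is at least two.

Section 2 discusses earlier proofs. Section 3 gives the model and the lemma, Section 4 gives the error bounds, and Section 5 concludes.

## 2. Related Works

Xie, Deng & Xing (2015) prove an earlier form of the estimation bound, with a different normalization of the loss. They quote a Rademacher bound on the excess risk and two forms of the contraction principle, and they control the network's output by an eigenvalue computation. We have not consulted the supplement of the 2017 paper.

The simplest earlier proof we know is the textbook version of that argument. It uses the inequality of McDiarmid (1989), then symmetrization, then contraction (Bartlett & Mendelson, 2002; Shalev-Shwartz & Ben-David, 2014, Chapter 26; for networks, Bach, 2017). Concentration and symmetrization remain separate stages in the formalization of Sonoda et al. (2025) and in Bandeira et al. (2026). Golowich et al. (2018) apply contraction inside an exponential moment and then invoke bounded differences. Dupuis et al. (2024) symmetrize an exponential moment.

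Our ingredients are classical. The two-point identity (2) is the core of the usual proof of the contraction principle of Ledoux & Talagrand (1991), and Meir & Zhang (2003) run that proof with an arbitrary offset, as we do. The chord bound is due to Hoeffding (1963). Mixing real samples with random signs is familiar from online prediction (Cover, 1965; Rakhlin et al., 2012). The reduction of a network to one hidden unit is as in Xie, Deng & Xing (2015). The inequality in our lemma also follows from the three classical theorems. What we contribute is its direct proof, which makes those theorems unnecessary here.

## 3. Methods

### 3.1. Neural Networks with Angular Constraints

Let $(\mathbf x_i,y_i)$, $1\le i\le n$, be independent copies of a pair $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ with $\|\mathbf x\|_2\le1$ and $|y|\le1$. For an activation $h$ and $\tau\in[0,1]$, let $\mathcal F$ consist of the functions
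$$f(\mathbf x)=\sum_{j=1}^m\alpha_jh(\mathbf w_j\cdot\mathbf x)$$
whose parameters satisfy
$$\|\boldsymbol\alpha\|_2\le B,\qquad \|\mathbf w_j\|_2\le C,\qquad |\mathbf w_j\cdot\mathbf w_k|\le\tau\|\mathbf w_j\|_2\|\mathbf w_k\|_2\quad(j\ne k).$$
The risk and the empirical risk are
$$\mathcal L(f)=\tfrac12\mathbb E(f(\mathbf x)-y)^2,\qquad \hat{\mathcal L}(f)=\frac1{2n}\sum_{i=1}^n(f(\mathbf x_i)-y_i)^2.$$
The parameter set is compact, so they have minimizers $f^*$ and $\hat f$ in $\mathcal F$.

### 3.2. A Replacement Inequality

Let $T$ be a compact metric space, and write $\sup u$ for $\sup_{t\in T}u(t)$. All functions on $T$ are continuous, so suprema can be taken over a countable dense set and are measurable. Let $z,z_1,\dots,z_n$ be i.i.d., and let $\varepsilon,\varepsilon_1,\dots,\varepsilon_n$ be uniform signs, independent of each other and of the $z$'s.

**Lemma 1.** *Let $\varphi_z,\psi_z:T\to\mathbb R$ be uniformly bounded and measurable in $z$. Suppose that for all $z,s,t$,*
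$$|\varphi_z(t)|\le c,\qquad|\varphi_z(s)-\varphi_z(t)|\le|\psi_z(s)-\psi_z(t)|.$$
*Put $\bar\varphi=\mathbb E\varphi_z$ and $\xi_z=\frac12(\bar\varphi-\varphi_z)$. Then for every continuous $a:T\to\mathbb R$,*
$$\ln\mathbb E\exp\sup\Big(a+\sum_{i=1}^n\xi_{z_i}\Big)\le\mathbb E\sup\Big(a+\sum_{i=1}^n\varepsilon_i\psi_{z_i}\Big)+\frac{nc^2}2.\tag{1}$$

*Proof.* For functions $b,u$ on $T$, symmetry in $s$ and $t$ gives
$$\sup(b+u)+\sup(b-u)=\sup_{s,t}\big(b(s)+b(t)+|u(s)-u(t)|\big).\tag{2}$$
Fix $b$. Splitting the supremum, then applying Jensen's inequality, then applying (2), we get
$$\begin{aligned}
2\,\mathbb E\sup(b+\xi_z)&\le\sup(b+\bar\varphi)+\mathbb E\sup(b-\varphi_z)\\
&\le\mathbb E\big[\sup(b+\varphi_z)+\sup(b-\varphi_z)\big]\\
&\le\mathbb E\big[\sup(b+\psi_z)+\sup(b-\psi_z)\big]=2\,\mathbb E\sup(b+\varepsilon\psi_z).
\end{aligned}\tag{3}$$

Now induct on $n$. For $n=0$, (1) is an equality. For $n\ge1$, put
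$$b=a+\sum_{i<n}\varepsilon_i\psi_{z_i},\qquad X=\mathbb E\big[\sup(b+\xi_{z_n})\,\big|\,z_n\big].$$
Condition on $z_n$ and use the induction hypothesis with $a+\xi_{z_n}$ in place of $a$. This bounds the left side of (1) by $\ln\mathbb Ee^X+(n-1)c^2/2$.

Changing $z_n$ changes $\xi_{z_n}$ by at most $c$ at every point, so $|X-\mathbb EX|\le c$. On $[-c,c]$ the exponential lies below its chord, whose value at $0$ is $\cosh c\le e^{c^2/2}$. Hence $\ln\mathbb Ee^X\le\mathbb EX+c^2/2$. Finally, (3), applied conditionally on $b$, gives $\mathbb EX\le\mathbb E\sup(b+\varepsilon_n\psi_{z_n})$. ∎

## 4. Analysis

### 4.1. Estimation Error

**Theorem 1.** *In the setting of Section 3.1, let $h$ be $L$-Lipschitz, let $\delta\in(0,1)$, and put*
$$\gamma=1+BCL\sqrt{(m-1)\tau+1}+\sqrt m\,B|h(0)|.$$
*Then, with probability at least $1-\delta$,*
$$\mathcal L(\hat f)-\mathcal L(f^*)\le\frac{\gamma^2\sqrt{2\ln(1/\delta)}+4\gamma B\big(2CL+\frac12|h(0)|\big)\sqrt m}{\sqrt n}.\tag{4}$$

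Theorem 2 of Xie et al. (2017) has the same hypotheses and the same $\gamma$. Its bound is (4) with $\ln(4/\delta)$ in place of $\ln(1/\delta)$ and $|h(0)|$ in place of $\frac12|h(0)|$, so it follows at once. In both bounds, a smaller $\tau$ helps by reducing $\gamma$.

*Proof.* **The angles.** Given $f\in\mathcal F$ and $\mathbf x$, choose $\beta_j=\pm\alpha_j$ so that $\beta_j\mathbf w_j\cdot\mathbf x\ge0$. Since $|h(t)|\le|h(0)|+L|t|$,
$$|f(\mathbf x)|\le|h(0)|\,\|\boldsymbol\alpha\|_1+L\Big\|\sum_j\beta_j\mathbf w_j\Big\|_2.$$
By the ACs and $\|\boldsymbol\alpha\|_1\le\sqrt m\|\boldsymbol\alpha\|_2$,
$$\Big\|\sum_j\beta_j\mathbf w_j\Big\|_2^2\le C^2\big(\|\boldsymbol\alpha\|_2^2+\tau(\|\boldsymbol\alpha\|_1^2-\|\boldsymbol\alpha\|_2^2)\big)\le B^2C^2(1+(m-1)\tau).$$
Therefore $|f(\mathbf x)-y|\le\gamma$.

**The activation.** Let $\sigma_1,\dots,\sigma_n$ be further independent uniform signs, and put $h_0=h-h(0)$. Define
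$$S_\pm=\sup_{\|\mathbf w\|_2\le C}\ \pm\sum_i\sigma_ih_0(\mathbf w\cdot\mathbf x_i).$$
These two variables have the same law, and taking $\mathbf w=0$ shows that they are nonnegative. For $\lambda>0$, apply Lemma 1 on the ball $\|\mathbf w\|_2\le C$ with $a=0$, $z=(\mathbf x,\sigma)$ and
$$\varphi_z(\mathbf w)=-2\lambda\sigma h_0(\mathbf w\cdot\mathbf x),\qquad\psi_z(\mathbf w)=2\lambda L\,\mathbf w\cdot\mathbf x,\qquad c=2\lambda CL.$$
Here $\bar\varphi=0$, so Jensen's inequality and (1) give
$$\lambda\,\mathbb ES_+\le\ln\mathbb Ee^{\lambda S_+}\le2\lambda CL\,\mathbb E\Big\|\sum_i\varepsilon_i\mathbf x_i\Big\|_2+2n\lambda^2C^2L^2.$$
Divide by $\lambda$ and let $\lambda\to0$. Since $\mathbb E\|\sum_i\varepsilon_i\mathbf x_i\|_2^2\le n$, we get $\mathbb ES_\pm\le2CL\sqrt n$. As $\|\boldsymbol\alpha\|_1\le B\sqrt m$, it follows that
$$R:=\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_if(\mathbf x_i)\le B\sqrt m\;\mathbb E\Big[S_++S_-+\Big|h(0)\sum_i\sigma_i\Big|\Big]\le B(4CL+|h(0)|)\sqrt{mn}.\tag{5}$$

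**The loss.** Apply Lemma 1 on the parameter set of $\mathcal F$ with $a=0$, $z=(\mathbf x,y)$ and
$$\varphi_z(f)=\lambda\big[(f(\mathbf x)-y)^2-(f^*(\mathbf x)-y)^2\big],\qquad\psi_z(f)=2\lambda\gamma f(\mathbf x),\qquad c=\lambda\gamma^2.$$
The hypotheses hold because on $[-\gamma,\gamma]$ the square function takes values in $[0,\gamma^2]$ and is $2\gamma$-Lipschitz. Writing
$$D=\sup_{f\in\mathcal F}\big[\mathcal L(f)-\mathcal L(f^*)-\hat{\mathcal L}(f)+\hat{\mathcal L}(f^*)\big],$$
we obtain $\ln\mathbb Ee^{\lambda nD}\le2\lambda\gamma R+n\lambda^2\gamma^4/2$. By $\hat{\mathcal L}(\hat f)\le\hat{\mathcal L}(f^*)$ and Markov's inequality, with probability at least $1-\delta$,
$$\mathcal L(\hat f)-\mathcal L(f^*)\le D\le\frac{2\gamma R}n+\frac{\lambda\gamma^4}2+\frac{\ln(1/\delta)}{\lambda n}.$$
Take $\lambda=\gamma^{-2}\sqrt{2\ln(1/\delta)/n}$ and substitute (5). ∎

The textbook proof needs the same bounds on the output, on $\|\boldsymbol\alpha\|_1$ and on $\mathbb E\|\sum_i\varepsilon_i\mathbf x_i\|_2$. The saving lies in the probabilistic part, as Table 1 shows.

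| Task | Textbook proof, written out | This proof |
|---|---|---|
| Introducing signs | A ghost sample and invariance under $2^n$ swaps | The first two lines of (3), on one sample |
| Removing a Lipschitz map | Identity (2) and an induction of its own | Identity (2), on one sample |
| Concentration | Doob martingale, Hoeffding's lemma and iterated conditioning | The chord bound and the only induction |

*Table 1.* Three arguments over $n$ samples are reduced to one.

### 4.2. Approximation Error

This subsection is independent of the proof above. Let $h(t)=1/(1+e^{-t})$, $C>1$ and $\theta=\arccos\tau$, and let $P$ be the law of $\mathbf x$. Consider a real target function
$$g(\mathbf x)=g(0)+\int(e^{i\boldsymbol\omega\cdot\mathbf x}-1)\tilde g(\boldsymbol\omega)\,d\boldsymbol\omega,\qquad M:=\int\|\boldsymbol\omega\|_2|\tilde g(\boldsymbol\omega)|\,d\boldsymbol\omega\le B/2.\tag{6}$$
Theorem 3 of Xie et al. (2017) asserts that if $m\le2\lfloor\pi/(2\theta)\rfloor$, then some $f\in\mathcal F$ satisfies
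$$\|f-g\|_{L^2(P)}\le B\Big(\frac1{\sqrt m}+\frac{1+2\ln C}C\Big)+2\sqrt m\,BC\sin\frac{\min(3m\theta,\pi)}2.\tag{7}$$

This fails because $\mathcal F$ has no biases. Since $h(t)+h(-t)=1$, every $f\in\mathcal F$ satisfies $f(\mathbf x)+f(-\mathbf x)=2f(0)$. Take $g(\mathbf x)=e^{-\|\mathbf x\|_2^2/2}$, which satisfies (6) for a fixed $B$. Let $P$ put mass $\frac12$ at $0$ and mass $\frac14$ at each of $\pm\mathbf e_1$. Then every $f\in\mathcal F$ has
$$\|f-g\|_{L^2(P)}\ge\|f-g\|_{L^1(P)}\ge\tfrac14|g(\mathbf e_1)+g(-\mathbf e_1)-2g(0)|>0.19.$$
Yet the right side of (7) becomes arbitrarily small if we take $m$ and $C$ large and then $\theta>0$ small.

To repair the statement, let $\mathcal F^+$ consist of the functions $\alpha_0+\sum_{j=1}^m\alpha_jh(\mathbf w_j\cdot\mathbf x+b_j)$. Here $\alpha_0$ and the $b_j$ are free, and the other parameters are constrained as in $\mathcal F$.

**Theorem 2.** *Let $d\ge2$ and $C>1$, let $h$ be the sigmoid, let $P$ be supported on the unit ball, and let $g$ satisfy (6). For every $m\ge1$, some $f\in\mathcal F^+$ satisfies (7), even with the factor $2\sqrt m$ removed.*

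This bound can only grow as $\tau$ decreases. Note that it concerns a larger class than Theorem 1 does. The proof is in the supplement below.

## 5. Conclusions

The estimation error bound for angle-constrained networks with one hidden layer follows from an elementary bound on the output and one inequality, applied to the activation and then to the loss. That inequality needs only a comparison for one sample and a single induction. The approximation bound fails without biases, and holds with them for $d\ge2$.

## Supplement: Proof of Theorem 2

The first two steps are the argument of Barron (1993), with an integral representation as in Telgarsky (2021) and Maurey's sampling method. The third step enforces the ACs.

On the unit ball, $|g-g(0)|\le M\le B/2$. So the constant $g(0)$, with all weights zero, suffices if $M=0$ or $3m\theta\ge\pi$. Assume from now on that $M>0$ and $3m\theta<\pi$.

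**Representation.** Write $\tilde g(\boldsymbol\omega)=|\tilde g(\boldsymbol\omega)|e^{i\kappa(\boldsymbol\omega)}$. Draw $\boldsymbol\omega$ with density $\|\boldsymbol\omega\|_2|\tilde g(\boldsymbol\omega)|/M$, and put
$$q(t)=\frac{\cos(\|\boldsymbol\omega\|_2t+\kappa(\boldsymbol\omega))-\cos\kappa(\boldsymbol\omega)}{\|\boldsymbol\omega\|_2}.$$
Then $q(0)=0$ and $|q'|\le1$. Taking real parts in (6) gives $g(\mathbf x)-g(0)=M\,\mathbb E\,q(\boldsymbol\omega\cdot\mathbf x/\|\boldsymbol\omega\|_2)$. For $|t|\le1$,
$$q(t)=\sum_{\eta=\pm1}\int_0^1\eta q'(\eta s)\mathbf 1\{\eta t>s\}\,ds.$$
Independently draw a uniform sign $\eta$ and a uniform $s\in[0,1]$. With $\mathbf v=\eta\boldsymbol\omega/\|\boldsymbol\omega\|_2$ and $A=2M\eta q'(\eta s)$, we obtain
$$g(\mathbf x)-g(0)=\mathbb E\big[A\,\mathbf 1\{\mathbf v\cdot\mathbf x>s\}\big],\qquad|A|\le B.$$

**Smoothing and sampling.** We have $|\mathbf 1\{r>0\}-h(Cr)|\le e^{-C|r|}$. This is always at most $1$, and it is at most $1/C$ outside an interval of length $2\ln C/C$. Averaging over $s$ shows that $G(\mathbf x)=\mathbb E[A\,h(C(\mathbf v\cdot\mathbf x-s))]$ is within $B(1+2\ln C)/C$ of $g(\mathbf x)-g(0)$.

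The average of $m$ independent copies of $A\,h(C(\mathbf v\cdot\mathbf x-s))$ has variance at most $B^2/m$ at every $\mathbf x$. Hence for some draw $(A_j,\mathbf v_j,s_j)_{j\le m}$, the average is within $B/\sqrt m$ of $G$ in $L^2(P)$.

**Separation.** We choose unit vectors $\mathbf u_j$ that satisfy the ACs and $\|\mathbf u_j-\mathbf v_j\|_2\le m\theta$. If $\theta=0$, take $\mathbf u_j=\mathbf v_j$. Otherwise choose them in order, as follows.

Fix a unit vector $\mathbf v'\perp\mathbf v_j$, and consider $\mathbf u(t)=\mathbf v_j\cos t+\mathbf v'\sin t$ on the interval $|t|\le m\theta$, which is shorter than $\pi$. For each $k<j$ we have $\mathbf u_k\cdot\mathbf u(t)=\rho\cos(t-t_0)$ for some $t_0$ and some $\rho\in[0,1]$. Thus $|\mathbf u_k\cdot\mathbf u(t)|>\cos\theta$ on a subset of the interval of measure at most $2\theta$. Since $2(j-1)\theta<2m\theta$, some $t$ avoids all these subsets. Set $\mathbf u_j=\mathbf u(t)$.

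The function
$$f(\mathbf x)=g(0)+\frac1m\sum_{j=1}^mA_jh(C\mathbf u_j\cdot\mathbf x-Cs_j)$$
belongs to $\mathcal F^+$. Since $h$ is $\frac14$-Lipschitz, replacing the $\mathbf v_j$ by the $\mathbf u_j$ changes the average by at most $BCm\theta/4\le BC\sin(3m\theta/2)$. Adding the three errors proves the theorem. ∎
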